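\documentclass[conference,a4paper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Converse for CFMA with Dithered Group Codes on Gaussian Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compute-forward multiple access (CFMA) with nested lattices reaches the sum capacity of a two-user Gaussian multiple access channel (MAC) only under a condition on the channel and the power. We ask whether another group, a nonlinear modulation or a better decoder can relax this condition. We allow all three, provided that the users send uniformly dithered cosets of a common code, the inputs are asymptotically Gaussian, and the first decoder uses the dithers only through their sum. For single-antenna transmitters and any number of receive antennas, the answer is no. A point of the dominant face is achievable in this class if and only if $\sum_{l}\sqrt{e^{2(C_l-R_l)}-1}\ge1$, where $C_l$ are the single-user capacities, and lattices already attain all such points. The same converse holds for the single-letter CFMA rates with arbitrary finite constellations, without assuming Gaussian inputs. The proof rests on a new entropy inequality for arbitrarily dependent random vectors. For multi-antenna transmitters we obtain necessary conditions, in the same class, in terms of canonical correlations.
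\end{abstract}

\section{Introduction}
A receiver that hears two transmitters at once can decode them jointly, but single-user decoders are much simpler. Successive cancellation uses only such decoders and reaches the corners of the capacity region. The rest of the dominant face is usually reached by time sharing or rate splitting.

Compute-and-forward \cite{NG} offers another route. When the users share a lattice, the sum of their codewords is itself a codeword, and a single-user decoder can look for it. In compute-forward multiple access (CFMA) \cite{ZG}, the receiver decodes this sum first and then uses it to separate the messages. For the scalar MAC with received signal-to-noise ratios (SNRs) $P_1,P_2$, let $A=\sqrt{P_1P_2/(1+P_1+P_2)}$. The scheme reaches the dominant face when $A\ge3/4$ and covers it when $A\ge1$.

Zhang, Evans and Zhu \cite{ZEZ} extended CFMA to multiple-input multiple-output (MIMO) channels. They found that the sum capacity can be missed at every power, even in the single-input multiple-output (SIMO) case, and asked whether a modified scheme could work on all channels. Their sequel \cite{ZEZ2} studies other precoders and several codebooks per user. There is also reason to try other alphabets \cite{Lim,Sula}. On the symmetric scalar MAC, ternary inputs give higher computation rates than lattice codes near $1.8$~dB \cite[Example~3]{Lim}, which is just where $A=3/4$.

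This paper asks whether the thresholds belong to the lattice construction or to the idea of decoding a sum first. We define a class of dithered schemes with asymptotically Gaussian inputs, in which the group, the code and the modulation are arbitrary. For the SIMO MAC we determine exactly which points of the dominant face this class achieves (Theorem~\ref{thm_simo}). They are the points that lattices achieve, so neither $3/4$ nor $1$ can be lowered. No finite constellation lowers them in the single-letter rates of \cite{Lim} either (Corollary~\ref{coro_letter}). For the MIMO MAC we give necessary conditions (Theorem~\ref{thm_mimo} and Corollary~\ref{coro_angle}).

The closest earlier converse that we know is \cite[Theorem~3, Case~I]{ZG}, which optimizes the coefficients and scalings in the rate formula of one construction. A different limitation, that good computation codes can be bad multiple access codes, appears in \cite{ZLG}. Our main tool is an entropy inequality (Theorem~\ref{thm_ineq}). Its proof uses the known concavity of mutual information in the SNR matrix \cite{PP,RPD}, and integrates an estimation error along a path of channels as in \cite{VG}. The new ingredient is the path.

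\section{System Model}
We use the model of \cite{ZEZ}, with $t$ antennas at each transmitter and $r$ at the receiver. User $l\in\{1,2\}$ has channel matrix $\bb H_l$ and a given input covariance $\bb K_l=\bb B_l\bb B_l^T$ with $\mathrm{tr}(\bb K_l)\le P$. Over $n$ channel uses it sends $(\bb I_n\otimes\bb B_l)\bb c_l$, where $\bb c_l\in\mathbb R^{tn}$. With $\bb G_l=\bb H_l\bb B_l$, the output is
\begin{equation}\label{eq_model}
\bb y=\sum_{l=1}^2(\bb I_n\otimes\bb G_l)\bb c_l+\bb z=:\bar{\bb G}\bb c+\bb z,
\end{equation}
where $\bb z$ is standard Gaussian. Put $\bb G=(\bb G_1,\bb G_2)$ and
\[
C=\tfrac12\log|\bb I+\bb G^T\bb G|,\qquad C_l=\tfrac12\log|\bb I+\bb G_l^T\bb G_l|.
\]
Logarithms are natural and $|\cdot|$ denotes the determinant of a matrix. The dominant face consists of the pairs with $R_1+R_2=C$ and $R_l\le C_l$. For the optimal covariances, $C$ is the sum capacity.

\section{Coding Scheme}\label{sec_scheme}
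A \emph{group CFMA scheme} of rates $(R_1,R_2)$ is a sequence of codes indexed by $n$. Each code has a second countable, locally compact abelian group $\mathbb G$ and a discrete subgroup $\Lambda$ with compact quotient. User $l$ has a message $m_l$, uniform on at least $e^{nR_l}$ values, and a dither $\omega_l$. These four variables are independent. Arbitrary measurable maps produce a codeword $u_l(m_l,\omega_l)\in\mathbb G$ and a signal $\bb c_l(m_l,\omega_l)$. We require the following.
\begin{itemize}
\item[(A1)] The map $u_l(\cdot,\omega_l)$ is injective. The coset $d_l=u_l+\Lambda$ depends only on $\omega_l$ and is uniform on $\mathbb G/\Lambda$.
\item[(A2)] A first decoder recovers $W=u_1+u_2$ from $\bb y$ and $d_1+d_2$ with vanishing error probability. Each coset contains at most $e^{O(n)}$ possible values of $W$.
\item[(A3)] The signal $\bb c_l$ can be coupled to a standard Gaussian vector $\tilde{\bb c}_l$ so that $\E\|\bb c_l-\tilde{\bb c}_l\|^2=o(n)$.
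\end{itemize}
A second decoder, which may use $\bb y$ and both dithers in any way, must then recover the messages with vanishing error probability. A rate pair is \emph{achievable with group CFMA} if it is a limit of rates of such schemes.

The schemes of \cite{ZG,ZEZ} with nonzero first coefficients $a_1,a_2$ and scalings $\beta_1,\beta_2$ belong to this class. Take $\mathbb G=\mathbb R^{tn}$, let $\Lambda$ be the finer of the two fine lattices, and set $u_l=a_l\beta_l\bb c_l$. The coarse lattices are good for covering, so a volume count gives the bound in (A2). They are good for quantization, so $D(\bb c_l\|\mathcal N(\bb 0,\bb I))=o(n)$. Then (A3) follows from Talagrand's inequality \cite{Tal}, which bounds the optimal coupling cost by twice this divergence.

\begin{remark}
Some restrictions of this kind are needed to exclude joint decoding. Take $\mathbb G=\Lambda$ finite and $u_l=m_l$. Without (A3), every MAC code would qualify. If instead the first decoder knew $\omega_1$ and $\omega_2$, these could be independent Gaussian codebooks. Our converse makes no claim about joint decoding, ordinary successive cancellation, time sharing, or the multi-codebook scheme of \cite{ZEZ2}.
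\end{remark}

\section{Rate Bounds}
For positive weights $\theta=(\theta_1,\theta_2)$ with sum one, define
\begin{equation}\label{eq_psi}
\Psi(\theta)=\sup_{n,W}\frac1n\Big[I(W;\bb y)-\sum_l\theta_lI(W;\bb c_l)\Big].
\end{equation}
Here $\bb c$ in (\ref{eq_model}) is standard Gaussian, and $W$ is any random element of a standard Borel space such that $\bb z$ is independent of $(W,\bb c)$. We may assume $I(W;\bb c_l)<\infty$. Let
\[
\Gamma=2\Psi(\tfrac12,\tfrac12)-C.
\]

\begin{thm}\label{thm_outer}
Every pair achievable with group CFMA satisfies
\begin{equation}\label{eq_outer}
\theta_1R_2+\theta_2R_1\le\Psi(\theta)\quad\text{for all }\theta.
\end{equation}
In particular, $R_1+R_2\le C+\Gamma$.
\end{thm}
\begin{IEEEproof}
The coset $d=d_1+d_2$ is a function of $W$, and by (A1) it is independent of $(m_1,\omega_1)$. Hence
\[
I(W;m_1,\omega_1)=H(W|d)-H(u_2|d_2)\le H(W|d)-nR_2.
\]
By (A2) and Fano's inequality, $I(W;\bb y)\ge I(W;\bb y|d)\ge H(W|d)-o(n)$. Generate each $\tilde{\bb c}_l$ in (A3) from $\bb c_l$ with independent randomness. Then $\tilde{\bb c}$ is standard Gaussian, and data processing gives
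\begin{equation}\label{eq_fano}
nR_2\le I(W;\bb y)-I(W;\tilde{\bb c}_1)+o(n).
\end{equation}
The same holds with the users exchanged.

It remains to replace $\bb y$ by $\tilde{\bb y}=\bar{\bb G}\tilde{\bb c}+\tilde{\bb z}$, by a continuity estimate in the spirit of \cite{PW}. For $0<\nu<1$, write $\bb z=\sqrt{1-\nu}\,\tilde{\bb z}+\sqrt\nu\,\bb z'$ with independent standard noises. Then $\bb y-\sqrt{1-\nu}\,\tilde{\bb y}=\bb v+\sqrt\nu\,\bb z'$, where $\bb v=\bar{\bb G}(\bb c-\sqrt{1-\nu}\,\tilde{\bb c})$ and $\bb z'$ is independent of $(W,\tilde{\bb y},\bb v)$. Therefore
\begin{align}
I(W;\bb y)-I(W;\tilde{\bb y})&\le I(\bb v;\bb v+\sqrt\nu\,\bb z')\le\frac{\E\|\bb v\|^2}{2\nu}\nonumber\\
&\le\|\bb G\|^2\Big(\frac{\E\|\bb c-\tilde{\bb c}\|^2}{\nu}+2tn\nu\Big).\label{eq_pert}
\end{align}
Combine this with (\ref{eq_fano}), let $n\to\infty$, and then let $\nu\to0$.
\end{IEEEproof}

To bound $\Psi$ we use three facts. Let $X$ be a random vector with finite second moments. For $\bb M\succeq\bb 0$ put $Y_{\bb M}=\bb M^{1/2}X+Z$ and $\cI(\bb M)=I(X;Y_{\bb M})$, with $Z$ independent standard Gaussian noise.
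\begin{itemize}
\item[(F1)] Observing $\bb FX+Z$ is equivalent to observing $Y_{\bb F^T\bb F}$. Observing $Y_{\bb M}$ and $Y_{\bb N}$ with independent noises is equivalent to observing $Y_{\bb M+\bb N}$.
\item[(F2)] For every estimator $\hat X$ based on $Y_{\bb M}$,
\[
0\le\cI(\bb M+\bb F^T\bb F)-\cI(\bb M)\le\tfrac12\E\|\bb FX-\hat X\|^2.
\]
In particular, $\cI$ is Lipschitz.
\item[(F3)] $\cI$ is concave on the positive semidefinite cone.
\end{itemize}
Fact (F1) is sufficiency of the matched filter. Fact (F2) follows from (F1), the chain rule and $\log(1+x)\le x$. Fact (F3) is proved in \cite[Sec.~IV]{PP} for diagonal $\bb M$ and arbitrary $X$. The general case follows because one congruence diagonalizes any two positive semidefinite matrices; see also \cite{RPD}.

\begin{thm}\label{thm_ineq}
Let $\theta_1,\theta_2>0$ have sum one. Let $\alpha_1,\alpha_2>0$ satisfy $\alpha_1\alpha_2\ge e/4$ and
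\[
\kappa_l:=\theta_l+\alpha_1\alpha_2-\alpha_l^2>0,\qquad l=1,2.
\]
Let $X_1,X_2\in\mathbb R^n$ have finite second moments and any joint distribution, and let $Z$ be independent standard Gaussian noise. Then
\begin{multline}\label{eq_ineq}
\theta_1h(X_1)+\theta_2h(X_2)\le h(\alpha_1X_1+\alpha_2X_2+Z)\\
+\tfrac12\E\|\kappa_1X_1-\kappa_2X_2\|^2-\tfrac n2(\kappa_1+\kappa_2).
\end{multline}
\end{thm}
\begin{IEEEproof}
We deform the given observation into a weighted pair of observations, one suited to estimating $X_1$ and one to estimating $X_2$. By symmetry and continuity we may assume $\alpha_2>\alpha_1$. Put
\begin{gather*}
S=X_1+X_2,\qquad D=\theta_1X_1-\theta_2X_2,\\
a=\alpha_1\theta_2+\alpha_2\theta_1,\quad b=\alpha_2-\alpha_1,\quad\delta=ab,
\end{gather*}
and $p=\kappa_1+\kappa_2=1-b^2\in(0,1)$. Direct substitution gives
\begin{gather*}
X_1=\theta_2S+D,\qquad -X_2=-\theta_1S+D,\\
\kappa_1=p\theta_1+\delta,\qquad\kappa_2=p\theta_2-\delta,\\
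\alpha_1X_1+\alpha_2X_2=aS-bD,\quad\kappa_1X_1-\kappa_2X_2=\delta S+pD.
\end{gather*}
Let $Q=\E\|\delta S+pD\|^2-np$.

\emph{Step 1: a family of observations.} For $\lambda\ge1$ and $\eta\in\mathbb R$ let
\[
Y(\lambda,\eta)=\frac{(\eta\lambda-\delta)S+(\lambda-p)D}{\sqrt{\lambda-p}}+Z.
\]
Its SNR matrix for $X=(S,D)$, omitting the factor $\otimes\,\bb I_n$, is
\[
\bb M(\lambda,\eta)=\begin{pmatrix}\frac{(\eta\lambda-\delta)^2}{\lambda-p}&\eta\lambda-\delta\\ \eta\lambda-\delta&\lambda-p\end{pmatrix}.
\]
Since $Y(1,0)=-(aS-bD)+Z$, the right side of (\ref{eq_ineq}) equals
\begin{equation}\label{eq_rhs}
\cI(\bb M(1,0))+\tfrac n2\log2\pi e+\tfrac Q2.
\end{equation}
If $\eta S+D$ is estimated by $\sqrt{\lambda-p}\,Y(\lambda,\eta)/\lambda$, the error is $(\delta S+pD-\sqrt{\lambda-p}\,Z)/\lambda$. Its mean square is
\begin{equation}\label{eq_mse}
V(\lambda)=n/\lambda+Q/\lambda^2,
\end{equation}
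which does not depend on $\eta$.

\emph{Step 2: the path.} The function $F(\lambda)=(1-p/\lambda)e^{p/\lambda}$ increases to $1$, and $(\log F)'=p^2/(\lambda^2(\lambda-p))$. Starting from $\xi(1)=1/\delta-1/\kappa_1>0$, define $\xi(\lambda)\ge0$ by keeping
\begin{equation}\label{eq_xi}
(1+\kappa_1\xi)(1+\kappa_2\xi)F(\lambda)=F_*
\end{equation}
constant. Since $a^2\ge4\alpha_1\alpha_2\theta_1\theta_2\ge e\theta_1\theta_2$, the constant satisfies
\[
F_*=\Big(1+\frac{p^2\theta_1\theta_2}{\delta^2}\Big)(1-p)e^p\le(1-p)e^p+p^2e^{p-1}.
\]
The last expression equals $1$ at $p=0$ and at $p=1$. Its derivative $pe^{p-1}(p+2-e)$ is first negative and then positive, so $F_*<1$. Hence $\xi$ decreases smoothly and reaches zero at a finite $\lambda_*>1$. On $[1,\lambda_*]$ set
\[
v_1=\frac{\kappa_2}{1+\kappa_2\xi},\quad v_2=\frac{-\kappa_1}{1+\kappa_1\xi},\quad\eta_l=\frac{v_l+\delta}p.
\]
Then $\eta_2\le0<\eta_1$, with $\eta_2(1)=0$, $\eta_1(\lambda_*)=\theta_2$ and $\eta_2(\lambda_*)=-\theta_1$.

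Write $j=3-l$. Differentiating (\ref{eq_xi}) gives $\xi'(v_1-v_2)=-(\log F)'$. Since $v_1'=-\xi'v_1^2$ and $v_2'=\xi'v_2^2$, we get
\begin{equation}\label{eq_eta}
\eta_l'(\eta_l-\eta_j)=\frac{(p\eta_l-\delta)^2}{\lambda^2(\lambda-p)}.
\end{equation}
Thus $\mu_l:=\eta_l'/(\eta_l-\eta_j)\ge0$. Let $\bb M_l=\bb M(\lambda,\eta_l)$ and $\bb N_l=(\eta_l,1)^T(\eta_l,1)$. We claim that
\begin{equation}\label{eq_ode}
\bb M_l'=\bb N_l+\mu_l(\bb M_l-\bb M_j).
\end{equation}
The $(2,2)$ entries are both $1$, and the off-diagonal entries are both $\eta_l+\lambda\eta_l'$. The $(1,1)$ entries differ by
\[
\frac{\lambda^2\eta_l'(\eta_l-\eta_j)}{\lambda-p}-\frac{(p\eta_l-\delta)^2}{(\lambda-p)^2},
\]
which vanishes by (\ref{eq_eta}).

Finally, define weights $q_l\ge0$ by $q_1+q_2=1$ and $q_1\eta_1+q_2\eta_2=0$. They equal $(0,1)$ at $\lambda=1$ and $(\theta_1,\theta_2)$ at $\lambda_*$. Differentiating their definition gives $q_l'=\mu_jq_j-\mu_lq_l$.

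\emph{Step 3: information along the path.} Let $L(\lambda)=\sum_lq_l\cI(\bb M_l)$, a Lipschitz function. For small $s>0$, (\ref{eq_ode}) gives
\begin{multline*}
(1-s\mu_l)\bb M_l(\lambda+s)+s\mu_l\bb M_j(\lambda+s)\\
=\bb M_l(\lambda)+s\bb N_l+O(s^2).
\end{multline*}
By (F3), (F2) and (\ref{eq_mse}),
\begin{multline*}
(1-s\mu_l)\cI(\bb M_l(\lambda+s))+s\mu_l\cI(\bb M_j(\lambda+s))\\
\le\cI(\bb M_l(\lambda))+\tfrac s2V(\lambda)+O(s^2).
\end{multline*}
Multiply by $q_l(\lambda)$ and sum over $l$. The coefficient of $\cI(\bb M_l(\lambda+s))$ becomes $q_l+sq_l'=q_l(\lambda+s)+O(s^2)$. Hence $L'\le V/2$ almost everywhere, and
\begin{equation}\label{eq_L}
L(\lambda_*)\le\cI(\bb M(1,0))+\frac n2\log\lambda_*+\frac Q2\Big(1-\frac1{\lambda_*}\Big).
\end{equation}

\emph{Step 4: the endpoint.} At $\lambda_*$ we have $\eta_lS+D=\pm X_l$. With $Y=Y(\lambda_*,\eta_l)$, the Gaussian maximum entropy bound gives
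\begin{align*}
h(X_l)&=I(X_l;Y)+h(X_l|Y)\\
&\le\cI(\bb M_l(\lambda_*))+\frac n2\log\frac{2\pi eV(\lambda_*)}n\\
&\le\cI(\bb M_l(\lambda_*))+\frac n2\log\frac{2\pi e}{\lambda_*}+\frac Q{2\lambda_*}.
\end{align*}
Averaging with weights $\theta_l$ and using (\ref{eq_L}) yields (\ref{eq_rhs}).
\end{IEEEproof}

\begin{remark}
For $\theta_l=1/2$ and $\alpha_l=\sqrt e/2$, Theorem~\ref{thm_ineq} says that any $U,V$ with finite second moments satisfy
\[
h(U+V)+h(U-V)\le2h(U+Z/\sqrt e)+\E\|V\|^2.
\]
The constant $e/4$ cannot be lowered: take $\theta_l=1/2$, $\alpha_1=\alpha_2$, and $X_1=X_2$ Gaussian with large variance. The SIMO converse needs the inequality at and near $\alpha_1\alpha_2=3/4$, so it relies on $e<3$.
\end{remark}

For general $t$, put $\bb J_l=\bb I+\bb G_l^T\bb G_l$. Let $\rho_1,\dots,\rho_t\in[0,1)$ be the singular values of $\bb J_1^{-1/2}\bb G_1^T\bb G_2\bb J_2^{-1/2}$. These are the canonical correlations between the two Gaussian inputs given the output. Let $\sigma$ be the smallest among the eigenvalues of $\bb G_1^T\bb G_1$ and $\bb G_2^T\bb G_2$.

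\begin{thm}\label{thm_mimo}
Consider a two-user Gaussian MIMO MAC with $\bb G\ne\bb 0$.
\begin{enumerate}
\item We have
\[
\Gamma\le\frac12\sum_{i=1}^t\log\frac{(1+\rho_i)^3}{(1-\rho_i)(1+3\rho_i)^2},
\]
and $\Gamma<0$ if $\rho_i<1/\sqrt5$ for all $i$.
\item If $(1+\sigma)\rho_i(1-\rho_i)\ge1$ for all $i$, then
\begin{equation}\label{eq_exact}
\Gamma=\frac12\sum_{i=1}^t\log\frac{1+\rho_i}{4(1-\rho_i)}.
\end{equation}
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Write the singular value decomposition as $\bb O_1\bb R\bb O_2^T$ with $\bb R=\diag(\rho_i)$. In each channel use, pass to the coordinates $\hat{\bb c}_l=\bb O_l^T\bb J_l^{1/2}\bb c_l$. The inverse covariance of $\hat{\bb c}$ is $\bPi=\diag(\bPi_1,\bPi_2)\preceq\bb I/(1+\sigma)$. Given the output, it is
\[
\bb J=\begin{pmatrix}\bb I&\bb R\\ \bb R&\bb I\end{pmatrix}\succeq\bPi,
\]
and $C=\frac12\log(|\bb J|/|\bPi|)$.

Take $\bb T_1,\bb T_2\succeq\bPi$ with $\bb T=(\bb T_1+\bb T_2)/2\succeq\bb J$. Let $\bb y_0,\bb y_1,\bb y_2$ be observations of $\hat{\bb c}$ with SNR matrices $\bb T-\bPi$, $\bb T_1-\bPi$, $\bb T_2-\bPi$ in each channel use. By (F1), and by (F3) applied conditionally on $W$,
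\[
2I(W;\bb y)\le2I(W;\bb y_0)\le2I(\bb c;\bb y_0)-\sum_lI(\bb c;\bb y_l|W).
\]
Also $I(\bb c;\bb y_l|W)+I(W;\bb c_l)\ge I(\bb c_l;W,\bb y_l)\ge I(\bb c_l;\bb y_l)$. Evaluating the Gaussian terms gives
\begin{equation}\label{eq_onestep}
\Gamma\le\log|\bb T|-\tfrac12\log|\bb J|-\tfrac12\sum_l\log|\bb S_l|,
\end{equation}
where $\bb S_l^{-1}$ is the $l$-th diagonal block of $\bb T_l^{-1}$.

For 1), choose $\bb S_l=2\bb I+2\bb R-\bPi_l$, $\bb T_1=\diag(\bb S_1,\bPi_2)$ and $\bb T_2=\diag(\bPi_1,\bb S_2)$. Then $\bb T=\diag(\bb I+\bb R,\bb I+\bb R)\succeq\bb J$, and
\begin{equation}\label{eq_diag}
\Gamma\le\frac12\log\frac{|\bb I+\bb R|^3}{|\bb I-\bb R|\prod_l|2\bb I+2\bb R-\bPi_l|}.
\end{equation}
Adding $\bb I+2\bb R$ to all four blocks of $\bb J-\bPi$ gives a positive semidefinite matrix with diagonal blocks $\bb S_l$ and off-diagonal blocks $\bb I+3\bb R$. Hence $|\bb S_1||\bb S_2|\ge|\bb I+3\bb R|^2$, which proves the bound. Since $(1+\rho)^3-(1-\rho)(1+3\rho)^2=2\rho(5\rho^2-1)$, the bound is negative if all $\rho_i<1/\sqrt5$ and $\bb R\neq\bb 0$. If $\bb R=\bb 0$, then (\ref{eq_diag}) is negative because $\bPi\preceq\bb I$ and $\bPi\ne\bb I$.

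For 2), choose
\[
\bb T_1=\begin{pmatrix}2\bb I-\bb R&\bb R\\ \bb R&\bb R\end{pmatrix},\quad
\bb T_2=\begin{pmatrix}\bb R&\bb R\\ \bb R&2\bb I-\bb R\end{pmatrix}.
\]
Each splits into $2\times2$ blocks of trace $2$ and determinant $2\rho_i(1-\rho_i)$. Their eigenvalues are at least $\rho_i(1-\rho_i)$, so $\bb T_l\succeq\bPi$. Here $\bb T=\bb J$ and $\bb S_l=2(\bb I-\bb R)$, and (\ref{eq_onestep}) gives the upper bound in (\ref{eq_exact}).

For the lower bound take $n=1$ and $W=\hat{\bb c}_1+\hat{\bb c}_2$. Then $C+\Gamma\ge h(\hat{\bb c}_1)+h(\hat{\bb c}_2)-2h(W|\bb y)$, and $W$ has conditional covariance $2(\bb I+\bb R)^{-1}$. So $\Gamma$ is at least the right side of (\ref{eq_exact}), for every $\sigma$.
\end{IEEEproof}

\section{Case Study}
\subsection{SIMO MAC}
Let $t=1$ and $\bb G_l=\sqrt P\,\bb h_l\ne\bb 0$, so that $C$ is the sum capacity. Changing the sign of $\bb c_2$ if necessary, assume $g:=P\bb h_1^T\bb h_2\ge0$. Put $P_l=P\|\bb h_l\|^2$ and
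\[
C_d=e^{2C}=(1+P_1)(1+P_2)-g^2,\qquad A=g/\sqrt{C_d}.
\]
Then $\rho_1^2=A^2/(1+A^2)$ and $C_1+C_2-C=\frac12\log(1+A^2)$.

\begin{lem}\label{lem_simo}
Consider a two-user Gaussian SIMO MAC.
\begin{enumerate}
\item If $k\ge e/4$ satisfies $k^2=A^2(k+\theta_1\theta_2)$, then
\[
\Psi(\theta)-C+\sum_l\theta_lC_l\le\frac12\sum_l\theta_l\log(k+\theta_l).
\]
\item If $A<3/4$, then $\Gamma<0$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
For $A<1/2$, part 2) follows from Theorem~\ref{thm_mimo}. So in both parts we may assume $g>0$. The bracket in (\ref{eq_psi}) equals $nC+\Phi(W)$, where
\[
\Phi(W)=\sum_l\theta_lh(\bb c_l|W)-I(\bb c;\bb y|W)-\frac n2\log2\pi e.
\]

We first reduce to one receive antenna. The output is equivalent to the pair
\[
\bb y'=\frac g{\sqrt{P_2}}\bb c_1+\sqrt{P_2}\,\bb c_2+\bb z',\qquad\bb y''=\sqrt{P_0}\,\bb c_1+\bb z'',
\]
where $P_0=P_1-g^2/P_2\ge0$. With $W'=(W,\bb y'')$,
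\begin{align*}
I(\bb c;\bb y|W)&=I(\bb c;\bb y''|W)+I(\bb c;\bb y'|W'),\\
h(\bb c_l|W)&\le I(\bb c;\bb y''|W)+h(\bb c_l|W').
\end{align*}
The vector $\bb c_1'=\sqrt{1+P_0}\,(\bb c_1-\E[\bb c_1|\bb y''])$ is standard Gaussian and independent of $\bb c_2$. Given $W'$, the vector $\bb y'$ is a known shift of the output of a scalar MAC with inputs $\bb c_1',\bb c_2$ and SNRs $P_1'=g^2/(P_2(1+P_0))$ and $P_2$. Marking the quantities of that MAC with primes, we obtain
\[
\Phi(W)\le\Phi'(W')-\tfrac{n\theta_1}2\log(1+P_0).
\]
Moreover $A'=A$, $C_2'=C_2$ and $C_1'=C_1-\frac12\log(1+P_0)$. Thus the left side of 1) does not decrease when we pass to the scalar MAC. Neither does $\Gamma$, which is twice that quantity at $\theta_l=1/2$, minus $\frac12\log(1+A^2)$.

Now let $\bb y=\sum_l\sqrt{P_l}\,\bb c_l+\bb z$, so that $\Phi(W)=\sum_l\theta_lh(\bb c_l|W)-h(\bb y|W)$. Suppose $k\ge e/4$ and $\tau>0$ satisfy
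\begin{equation}\label{eq_ktau}
k^2(P_1+\tau)(P_2+\tau)=(k+\theta_1)(k+\theta_2)P_1P_2.
\end{equation}
Choose $\alpha_l^2=(k+\theta_l)P_l/(P_l+\tau)$. Then $\alpha_1\alpha_2=k$ and $\kappa_l=(k+\theta_l)\tau/(P_l+\tau)>0$. Apply Theorem~\ref{thm_ineq} to $X_l=\sqrt{P_l}\,\bb c_l/\alpha_l$ conditionally on $W$, and average. Unconditionally the $X_l$ are independent and centered with variance $\tau/\kappa_l$ per coordinate, so
\begin{equation}\label{eq_tau}
\Psi(\theta)\le C+\sum_l\frac{\theta_l}2\log\frac{k+\theta_l}{P_l+\tau}-\frac{1-\tau}2(\kappa_1+\kappa_2).
\end{equation}
For $\tau=1$, (\ref{eq_ktau}) reads $k^2=A^2(k+\theta_1\theta_2)$. This proves 1).

For 2), let $1/2\le A<3/4$, $\zeta=(4A/3)^2\in[4/9,1)$ and $P_s=P_1+P_2$. Take $\theta_l=1/2$ and $k=3/4$. Then (\ref{eq_ktau}) reads $\tau(\tau+P_s)=\zeta(1+P_s)$, which has a solution $\tau\in(0,1)$. For this solution,
\begin{align*}
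\kappa_1+\kappa_2&=\frac45\Big(1+\frac\tau{\tau+P_s}\Big),\\
1-\zeta&=(1-\tau)\Big(1+\frac\tau{1+P_s}\Big).
\end{align*}
Hence $(1-\tau)(\kappa_1+\kappa_2)\ge\frac45(1-\zeta)$, and (\ref{eq_tau}) gives
\begin{equation}\label{eq_gap}
\Gamma\le-\tfrac12\log\zeta-\tfrac45(1-\zeta).
\end{equation}
The right side is convex in $\zeta$ and vanishes at $\zeta=1$. At $\zeta=4/9$ it equals $\log\frac32-\frac49<0$. It is therefore negative on $[4/9,1)$.
\end{IEEEproof}

\begin{thm}\label{thm_simo}
For a two-user Gaussian SIMO MAC with $\bb h_1,\bb h_2\ne\bb 0$, a point $(R_1,R_2)$ of the dominant face is achievable with group CFMA if and only if
\begin{equation}\label{eq_main}
\sqrt{e^{2(C_1-R_1)}-1}+\sqrt{e^{2(C_2-R_2)}-1}\ge1.
\end{equation}
The lattice scheme of \cite{ZEZ} achieves all these points. Group CFMA achieves the sum capacity if and only if $A\ge3/4$, and the whole face if and only if $A\ge1$.
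\end{thm}
\begin{IEEEproof}
Call the two square roots $\varepsilon_1,\varepsilon_2$. On the face,
\[
1+A^2=\prod_l(1+\varepsilon_l^2)=(\varepsilon_1+\varepsilon_2)^2+(1-\varepsilon_1\varepsilon_2)^2.
\]
If (\ref{eq_main}) fails, the right side is below $2$. So for $A\ge1$, (\ref{eq_main}) holds on the whole face. For $A<1$, the product $\varepsilon_1\varepsilon_2$ stays below $1$ and increases from either corner to the point $\varepsilon_1=\varepsilon_2$. Hence so does $\varepsilon_1+\varepsilon_2$, from $A$ to $2(\sqrt{1+A^2}-1)^{1/2}$. Thus (\ref{eq_main}) has no solution for $A<3/4$. For $3/4\le A<1$ it describes the segment with endpoints $(\varepsilon_1,\varepsilon_2)=(\theta_+,\theta_-)$ and $(\theta_-,\theta_+)$, where
\[
\theta_\pm=\tfrac12\big(1\pm\sqrt{4A-3}\big),\qquad\theta_+\theta_-=1-A.
\]

\emph{Converse.} If $A<3/4$, then $R_1+R_2\le C+\Gamma<C$. Let $3/4\le A<1$. On the face $\theta_1R_2+\theta_2R_1=C-\sum_l\theta_lR_l$, so (\ref{eq_outer}) and Lemma~\ref{lem_simo} give
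\begin{equation}\label{eq_support}
\sum_l\theta_l\log(1+\varepsilon_l^2)\le\sum_l\theta_l\log(k+\theta_l)
\end{equation}
whenever $k\ge e/4$ solves $k^2=A^2(k+\theta_1\theta_2)$.

If $A>3/4$, take $\theta=(\theta_+,\theta_-)$. Then $k=A>e/4$ and $k+\theta_l=1+\theta_l^2$. On each side of (\ref{eq_support}) the two logarithms add up to $\log(1+A^2)$. Since $\theta_+>\theta_-$, it follows that $\varepsilon_1\le\theta_+$. Exchanging the weights gives $\varepsilon_2\le\theta_+$, so the point lies in the segment.

If $A=3/4$, take $\theta=(\frac12+x,\frac12-x)$ with $x$ small. Then $k$ is near $3/4$, and the right side of (\ref{eq_support}) is smooth and even in $x$. The two sides agree at $x=0$, so $x\log\frac{1+\varepsilon_1^2}{1+\varepsilon_2^2}\le O(x^2)$ for both signs of $x$. Hence $\varepsilon_1=\varepsilon_2=1/2$.

\emph{Achievability.} We follow the scalar argument of \cite{ZG}. Let $f(\gamma)=(1+P_2)\gamma^2-2g\gamma+1+P_1$. Apply \cite[Theorem~1]{ZEZ} with $\bb a=(1,1)$, $\bb b=(1,0)$ or $(0,1)$, and $\beta_1/\beta_2=\gamma$. It shows that if $f(\gamma)\le\gamma\sqrt{C_d}$, then the face point with $R_1=\frac12\log f(\gamma)$ and the face point with $R_2=\frac12\log(f(\gamma)/\gamma^2)$ are both achievable. The admissible $\gamma$ form a compact interval, at whose ends the two points coincide. So these points form a connected set, and it suffices to reach the endpoints of the claimed segment.

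If $A\ge1$, both $\gamma=g/(1+P_2)$ and $\gamma=(1+P_1)/g$ satisfy $f(\gamma)/\gamma=C_d/g\le\sqrt{C_d}$. They give the two corners. If $3/4\le A<1$, let $\theta$ be either ordering of $\theta_\pm$, and set $\beta_l^2=(1+P_l)/(1+\theta_l^2)$. Then $\beta_1\beta_2=\sqrt{C_d}$ and
\[
f(\gamma)=\beta_1^2(2+\theta_1^2+\theta_2^2-2A)=\beta_1^2=\gamma\sqrt{C_d}.
\]
This gives the point with $\varepsilon_1=\theta_1$.
\end{IEEEproof}

\begin{remark}
The discriminant in \cite[Lemma~2]{ZEZ} equals $C_d(4A-3)$ when $\bb h_1^T\bb h_2\ge0$. The sufficient condition given there is therefore necessary for all of group CFMA, and the SIMO curve in \cite[Fig.~1]{ZEZ} cannot be raised within this class. Note also that $A\ge3/4$ means $\rho_1\ge3/5$. If the cosine of the angle between $\bb h_1$ and $\bb h_2$ has absolute value at most $3/5$, no power suffices.
\end{remark}

For symbol-by-symbol modulation, assumption (A3) can be dropped. Let $U_1,U_2$ be independent and finitely supported in any abelian group, and let $x_l(U_l)$ be real inputs with $\E x_l^2\le P$ and output $Y$. Consider the pairs with
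\begin{equation}\label{eq_letter}
\begin{split}
R_l&\le H(U_l)-H(U_1+U_2|Y),\quad l=1,2,\\
R_1+R_2&\le I(x_1,x_2;Y).
\end{split}
\end{equation}
The first line is the single-user computation constraint of \cite[Theorems~1 and~2]{Lim}, with nonzero coefficients absorbed into $U_l$. The second line is the usual constraint for recovering both messages.

\begin{coro}\label{coro_letter}
For a SIMO MAC with $\bb h_1,\bb h_2\ne\bb 0$, let $\mathcal R$ be the closure of the union of (\ref{eq_letter}) over all groups, distributions and maps. Every point of the dominant face in $\mathcal R$ satisfies (\ref{eq_main}). If $A<3/4$, the sum rate on $\mathcal R$ is bounded away from $C$.
\end{coro}
\begin{IEEEproof}
Take a sequence of pairs (\ref{eq_letter}) with $R_1+R_2\to C$, and put $c_l=x_l/\sqrt P$. The covariance of $Y$ is at most $\bb I+\bb G\bb G^T$, so
\[
D\big(Y-\E Y\,\|\,\mathcal N(\bb 0,\bb I+\bb G\bb G^T)\big)\le C-I(x_1,x_2;Y)\to0.
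\]
The centered inputs are tight. Any weak limit $\bb c^*$ has independent centered components of variance at most one, and $\bb G\bb c^*\sim\mathcal N(\bb 0,\bb G\bb G^T)$. Comparing traces shows that both variances equal one. By Cram\'er's theorem \cite{Cra}, independent summands of a Gaussian variable are Gaussian. Projecting on a vector orthogonal to neither $\bb h_l$, we see that $\bb c^*$ is standard Gaussian.

Since $\E c_l^2\le1$, it follows that $\E c_l\to0$ and that $c_l\to\mathcal N(0,1)$ weakly and in second moment. Hence there are couplings with $\E(c_l-\tilde c_l)^2\to0$. For $W=U_1+U_2$ we have $H(U_2)-H(W|Y)=I(W;Y)-I(W;U_1)$. This gives (\ref{eq_fano}) with $n=1$ and no error term. By (\ref{eq_pert}), the bounds (\ref{eq_outer}) hold in the limit, and the converse of Theorem~\ref{thm_simo} used nothing else.
\end{IEEEproof}

\subsection{MIMO MAC with Separated Signal Spaces}
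Let $\phi_1\le\phi_2\le\cdots$ be the principal angles between the column spaces of $\bb H_1$ and $\bb H_2$.

\begin{coro}\label{coro_angle}
Consider a two-user Gaussian MIMO MAC with nonzero $\bb H_1,\bb H_2$ and sum-capacity-achieving covariances.
\begin{enumerate}
\item If $\phi_1>\arctan2$, group CFMA does not achieve the sum capacity at any power.
\item If $(\bb H_1,\bb H_2)$ has rank $2t$, then
\[
\lim_{P\to\infty}\Gamma=\sum_{i=1}^t\log\frac{\cot(\phi_i/2)}2.
\]
If also $\prod_i\cot(\phi_i/2)<2^t$, then for all large $P$ group CFMA misses the sum capacity by at least a positive constant.
\end{enumerate}
\end{coro}
\begin{IEEEproof}
The matrix $\bb G_l\bb J_l^{-1/2}$ is a contraction with range in the column space of $\bb H_l$. Hence $\rho_i\le\cos\phi_1$, and 1) follows from Theorems~\ref{thm_outer} and~\ref{thm_mimo}.

For 2), let $\bb H=(\bb H_1,\bb H_2)$. As $P\to\infty$, the difference between $e^{2C}/P^{2t}$ and $|\bb H^T\bb H|\prod_l|\bb K_l/P|$ tends to zero uniformly over the admissible covariances. So the optimal ones satisfy $\bb K_l/P\to\bb I/t$. Then $\sigma\to\infty$, $\bPi\to\bb 0$, and the ordered $\rho_i$ tend to $\cos\phi_i$. The upper bound (\ref{eq_diag}) and the lower bound at the end of the proof of Theorem~\ref{thm_mimo} both tend to the stated limit.
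\end{IEEEproof}

\section{Conclusion}
For single-antenna transmitters, nested lattices reach every point of the dominant face that any scheme satisfying (A1)--(A3) can reach. A scheme that works on all channels must therefore give up one of these assumptions. For $t\ge2$ we have proved only necessary conditions. In particular, we do not know whether the constant $1/\sqrt5$ in Theorem~\ref{thm_mimo} can be replaced by $3/5$, as it can for $t=1$.

\end{document}
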